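\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{cite}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\codim}{codim}

\title{The cost of linearity for weights\\ which respect support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weight on $\F_q^n$ respects support if enlarging the support of a vector never lowers its weight. We study how much redundancy may be lost, for such a weight, by using linear codes instead of arbitrary ones. Fix $q$, let $\log\log n\le r\le n$, and let $L=\min\{r,\log(n/r)\}$ tend to infinity. A minimum distance attainable with redundancy $r$ is attained by a linear code with redundancy $O(rL)$. We construct combinatorial metrics for which $rL^{1-o(1)}$ is necessary. In particular, the loss is not bounded by any constant factor, even when the redundancy is proportional to the length. For the radius guaranteed by nearest neighbor decoding, we show that the worst loss is asymptotically a factor of exactly $2$, approached with redundancy logarithmic in the length. The first lower bound rests on a nearly optimal estimate for the entropy of iterated sums in a finite vector space.
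\end{abstract}

\section{Introduction}\label{sec:intro}

In coding theory, a metric has two tasks: to describe which errors matter, and to allow decoding to be organized. Machado and Firer \cite{mf} proposed to study, as a single class, the metrics on $\F_q^n$ with the following properties.

\textbf{P1} The metric comes from a weight: $d(u,v)=\wt(u-v)$.

\textbf{P2} The weight respects support: $\supp(u)\subseteq\supp(v)$ implies $\wt(u)\le\wt(v)$.

The class contains the Hamming metric, the poset metrics \cite{brualdi} and Gabidulin's combinatorial metrics \cite{gabidulin}; see \cite{firer} for a survey. The reason given in \cite{mf} for \textbf{P1} is that it makes syndrome decoding available. Syndrome decoding needs a linear code, so one must ask whether linear codes are good enough for these metrics.

Some separations between linear and arbitrary codes are known. For Hamming distance four and $q>2$, Yekhanin \cite{yekhanin} showed that nonlinear codes save a constant factor of redundancy. For prescribed families of error sets, Gonen, Langberg and Sprintson \cite{gonen} exhibit a gap in the alphabet size. Gaps caused by a change of characteristic are known in network and index coding \cite{dfz,ls,bkl}. Maps which preserve linear independence under a change of scalars are also studied in toric topology, where obstructions were found in small dimensions \cite{ayzenberg,bvv}. We know of no published determination of the largest gap in redundancy for metrics satisfying \textbf{P1} and \textbf{P2}. The next example shows the kind of metric we use.

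\begin{example}\label{ex}
Index the coordinates of a binary space by the nonzero vectors of $\F_3^k$. Let the weight of a word be the least number of linearly independent sets that cover its support. Fixing the ternary sum of the support at its most frequent value gives a binary code with minimum distance at least $2$ and redundancy at most $k\log_23$. By Proposition \ref{prop:main} (with $m=1$), a binary linear code with that distance needs redundancy $k^{2-o(1)}$.
\end{example}

The aim of this work is to find the worst possible gap, over every finite field. Table \ref{table} summarizes the answer. The middle column follows from classical counting. Our contribution is the last column, which shows that this counting is essentially optimal.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Requirement & Always enough & Sometimes needed\\
\hline
Minimum distance (Thm. \ref{thm:main}) & $O(rL)$ & $rL^{1-o(1)}$\\
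\hline
Decoding radius (Thm. \ref{thm:nn}) & $2r+1$ & $(2-o(1))r$\\
\hline
\end{tabular}
\vspace{3pt}
\caption{Redundancy of linear codes, for fixed $q$, when arbitrary codes achieve $r$. In the first row $r\ge\log\log n$ and $L=\min\{r,\log(n/r)\}\to\infty$.}\label{table}
\end{table}

The first row includes codes of constant rate. For small $\varepsilon>0$ and all large $n$, some combinatorial metric admits codes of distance $2$ and rate at least $1-\varepsilon$, while its linear codes of distance $2$ have rate at most $1-\varepsilon(\log\frac1\varepsilon)^{1-o(1)}$. Here $o(1)$ tends to zero with $\varepsilon$.

In Section \ref{sec:codes} we prove the upper bounds and describe the nonlinear codes. In Section \ref{sec:sums} we show that a random vector which is not concentrated along subspaces becomes almost uniform, in entropy, after almost the least possible number of additions. The one deep result we use is the entropic form of Marton's conjecture, proved by Gowers, Green, Manners and Tao \cite{ggmt1,ggmt2}. In Section \ref{sec:lower} we prove the two lower bounds.

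\section{Linear and nonlinear codes}\label{sec:codes}

Throughout, $q$ is a fixed power of a prime $p$, and $p'$ is the least prime greater than $q$. Logarithms and entropies are to base $p$ unless a base is shown. The letter $K$ denotes a constant, at least $1$ and depending only on $q$, which may change from line to line. We write $[n]=\{1,\dots,n\}$, and $e_i$ for the standard basis vectors.

\subsection{Linear codes from arbitrary codes}

As in \cite{mf}, an \emph{$S$-weight} is a function $\wt:\F_q^n\to\mathbb{Z}_{\ge0}$ which vanishes exactly at $0$ and satisfies \textbf{P2}. Given a covering $\mathcal F$ of $[n]$, the \emph{combinatorial weight} of $x$ is the least number of members of $\mathcal F$ that cover $\supp(x)$. It is an $S$-weight and it defines a metric.

A code is a nonempty set $\C\subseteq\F_q^n$, and its \emph{redundancy} is $n-\log_q|\C|$. It is \emph{additive} if it is a subgroup, as every linear code is. We say that $\C$ \emph{has distance} $\delta$ if $\wt(x-y)\ge\delta$ for all distinct $x,y\in\C$. It \emph{corrects radius} $\tau$ if the balls of radius $\tau$ about its words are disjoint. In that case nearest neighbor (NN) decoding corrects every error of weight at most $\tau$.

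\begin{definition}
Let $\Lambda_q(n,r)$ be the least number with the following property. For every $S$-weight on $\F_q^n$ and every $\delta$, if some code of redundancy at most $r$ has distance $\delta$, then so does some linear code of redundancy at most $\Lambda_q(n,r)$.
\end{definition}

The first bound below combines Singleton's argument (compare \cite{bossert}) with Varshamov's.

\begin{proposition}\label{prop:upper}
Let $1\le r\le n$.
\begin{enumerate}
\item If $r\ge\log\log n$, then
\[\Lambda_q(n,r)\le Kr\min\{r,\,1+\log(n/r)\}.\]
\item If a code of redundancy at most $r$ corrects radius $\tau$ for an $S$-weight, then so does a linear code of redundancy at most $2r+1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Given a nonempty set $D$ of vectors, a random parity-check matrix shows that some linear code of redundancy at most $\log_q|D|+1$ avoids $D\setminus\{0\}$. For 2), the ball of radius $\tau$ has at most $q^r$ elements, and we take $D$ to be its difference set.

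For 1), let $\C$ be the given code and $D=\{x:\wt(x)<\delta\}\cup\{0\}$. For $x\in D$, the translates of $\C$ by vectors supported in $\supp(x)$ are disjoint, so $|\supp(x)|\le r$. Hence $|D|\le(eqn/r)^r$, which gives the second term of the minimum.

For a uniform $y\in\F_q^n$, the set $\{i:y+e_i\in\C\}$ contains any given $i$ with probability at least $q^{-r}$. By \textbf{P2}, it meets the support of each $x\in D$ at most once. Some $N=\lfloor q^r\ln n\rfloor+1$ of these sets cover $[n]$. So there is a map $\chi:[n]\to[N]$ which is injective on each of those supports. The linear map $e_i\mapsto e_{\chi(i)}$ sends $D\setminus\{0\}$ to at most $(qN)^r$ nonzero vectors. The preimage of a linear code avoiding them has redundancy at most $r\log_q(qN)+1\le Kr^2$.
\end{IEEEproof}

\subsection{Syndromes in another characteristic}

Let $v_1,\dots,v_n\in\F_{p'}^k$ be nonzero. We call a set of coordinates \emph{dependent} or \emph{independent} according to the behavior over $\F_{p'}$ of the corresponding family of vectors. Our nonlinear codes are of a classical type; compare \cite{gs}.

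\begin{lemma}\label{lem:code}
There is a code in $\F_q^n$ of redundancy at most $k\log_qp'$ in which any two distinct words differ on a dependent set.
\end{lemma}
\begin{IEEEproof}
Fix an injection $\iota:\F_q\to\F_{p'}$ and take a largest fiber of the map $x\mapsto\sum_i\iota(x_i)v_i$.
\end{IEEEproof}

\section{Entropy of iterated sums}\label{sec:sums}

All random variables take finitely many values. In this section $G$ is a finite vector space over $\F_p$, and $\pi_V:G\to G/V$ is the quotient map. The \emph{deficiency} of a $G$-valued variable is $\Delta(X)=\dim G-H(X)$. For a tuple $c=(c_1,\dots,c_t)$ of nonzero elements of $\F_p$, we write $X_c=\sum_ic_iX_i$, where the $X_i$ are independent copies of $X$.

\subsection{Known inequalities}

The Ruzsa distance is $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. The first three facts hold in every finite abelian group \cite{tao,ggmt1,ggmt2}.

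\textbf{E1} For independent $X,Y,Z$ we have $H(X+Y)\ge H(X)$ and
\[H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X).\]

\textbf{E2} If $T$ is a function of $U$ and also a function of $U'$, then $H(T)+H(U,U')\le H(U)+H(U')$.

\textbf{E3} For any pair $(A,B)$, with $Z=A+B$,
\begin{align*}
&\E_z\,d[(A|Z=z);(B|Z=z)]\\
&\qquad\le 3I(A;B)+2H(Z)-H(A)-H(B)\\
&\qquad=I(A;B)+I(A;Z)+I(B;Z).
\end{align*}
Indeed, let $(A',B')$ be a copy independent of $(A,B)$ given $Z$. The left side is $H(A-B'|Z)-H(A|Z)$. Since $A-B'=A'-B$, \textbf{E2} gives $H(A-B')\le H(Z)+2I(A;B)$.

For a $G$-valued $X$ and a subspace $V$, put
\[\rho(X,V)=H(\pi_VX)+\big(\dim V-H(X|\pi_VX)\big).\]
This is twice the Ruzsa distance from $X$ to the uniform law on $V$. Both summands are nonnegative, and $|\dim V-H(X)|\le\rho(X,V)$.

\textbf{E4} (\cite[Theorem 1.3]{ggmt2}) For $G$-valued $X$ and $Y$ there is a subspace $V$ with $\rho(X,V)\le Kd[X;Y]$.

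\subsection{Sources and their children}

A \emph{source} $S=(X|Z)$ is a $G$-valued variable $X$ together with side information $Z$. We put $H(S)=H(X|Z)$ and $\Delta(S)=\dim G-H(S)$. When independent copies $(X_i,Z_i)$ are in use, $\mathbf Z$ denotes the list of all the $Z_i$, and $S_c=(\sum_ic_iX_i|\mathbf Z)$.

Take $p$ copies and let $T_j=X_1+\dots+X_j$. In the manner of channel polarization \cite{arikan}, we define the \emph{children} of $S$ by
\[S^1=(T_p|\mathbf Z),\quad S^j=(T_{j-1}|T_j,\dots,T_p,\mathbf Z)\quad(2\le j\le p).\]
The chain rule gives $\sum_jH(S^j)=pH(S)$. The entropy lost in summing is
\begin{align*}
g(S)&=pH(S)-H(S^1)=\textstyle\sum_{j\ge2}H(S^j)\\
&=H(X_1,\dots,X_p|T_p,\mathbf Z).
\end{align*}
By the last expression, more side information cannot increase $g$.

We also use the square array of \cite{ggmt2}. Take copies $X_{ij}$ indexed by $(i,j)\in\F_p^2$. Let $R$ and $C$ be the lists of row and column sums, and $\Sigma$ the total sum. Put
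\begin{gather*}
A=\textstyle\sum_{i,j} iX_{ij},\qquad B=\textstyle\sum_{i,j} jX_{ij},\\
J(S)=I(R;C|\Sigma,\mathbf Z),\qquad S^*=(A|\Omega),
\end{gather*}
where $\Omega=(A+B,\Sigma,\mathbf Z)$. We write $A_\omega$ for $A$ conditioned on $\Omega=\omega$. The next two lemmas adapt the chain rule and the endgame of \cite{ggmt2} to sources.

\begin{lemma}\label{lem:fibre}
For every $c$ we have $\sum_jH((S^j)_c)\le pH(S_c)$. Moreover,
\[\textstyle\sum_jH((S^j)^1)\le pH(S^1)-J(S).\]
\end{lemma}
\begin{IEEEproof}
Take a $t\times p$ array of copies, with row sums $R_i$ and weighted column sums $C_j=\sum_ic_iX_{ij}$. Let $\Sigma=\sum_jC_j=\sum_ic_iR_i$. Then $pH(S_c)=H(C|\mathbf Z)$ equals
\[H(\Sigma|\mathbf Z)+I(R;C|\Sigma,\mathbf Z)+H(C|R,\mathbf Z).\]
The first term is $H((S^1)_c)$. Expand the last one along the partial sums $C_1+\dots+C_{j-1}$, for $j=p,\dots,2$. In the term indexed by $j$, condition further on all partial row sums of length at least $j$. That term then becomes $H((S^j)_c)$. This proves the first claim. If $c$ consists of $p$ ones, the middle term is $J(S)$, which proves the second.
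\end{IEEEproof}

\begin{lemma}\label{lem:end}
There are subspaces $V_\omega$ such that $\E_\omega\,\rho(A_\omega,V_\omega)\le KJ(S)$. Also $I(A;A+B|\Sigma,\mathbf Z)\le J(S)$.
\end{lemma}
\begin{IEEEproof}
The variables $A$, $B$ and $A+B$ are functions of the sums along three different parallel classes of lines in $\F_p^2$. A linear change of indices takes any two of these classes to the rows and the columns, and it preserves the law of the array. So, given $(\Sigma,\mathbf Z)$, any two of the three variables have mutual information at most $J(S)$. Now apply \textbf{E3} for each value of $(\Sigma,\mathbf Z)$, and then \textbf{E4} for each $\omega$.
\end{IEEEproof}

We now examine what happens when no fixed subspace accounts for the entropy of $S^*$, or for its deficiency. Let $0<\kappa\le1$.

\begin{lemma}\label{lem:low}
Suppose that $H(A|\pi_VA,\Omega)\le\kappa\dim V$ for every subspace $V$. Then
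\[\textstyle\sum_{j\ge2}g(S^j)\le K\big(J(S)+\kappa H(S)\big).\]
\end{lemma}
\begin{IEEEproof}
With copies $(A_i,\Omega_i)$, and for $j\ge2$,
\[H((S^*)^j)=H(A_j|A_1+\dots+A_j,\Omega_1,\dots,\Omega_j).\]
Fix $\Omega_i=\omega_i$ for $i<j$, and let $V=\sum_{i<j}V_{\omega_i}$. Given the sum, $\pi_VA_j$ is determined by the $\pi_VA_i$ with $i<j$. So the entropy is at most $\sum_{i<j}\rho(A_{\omega_i},V_{\omega_i})+\kappa\dim V$. We have $\dim V_\omega\le H(A_\omega)+\rho(A_\omega,V_\omega)$ and $H(S^*)\le p^2H(S)$. Averaging gives $g(S^*)\le K(J(S)+\kappa H(S))$.

Let $S^\circ=(A|\Sigma,\mathbf Z)$. By Lemma \ref{lem:end}, $H(S^\circ)\le H(S^*)+J(S)$. Also $H((S^\circ)^1)\ge H((S^*)^1)$. Hence $g(S^\circ)\le g(S^*)+pJ(S)$.

Finally, add to the side information of $S^\circ$ all entries of the array except $X_{10}$ and $j-1$ entries of row $0$. What remains is one copy of $X$, given its sum with $j-1$ other copies. Up to sign, a known translation and independent side information, this is $S^j$. Thus $g(S^j)\le g(S^\circ)$.
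\end{IEEEproof}

Let $c^*$ be a tuple listing each nonzero element of $\F_p$ exactly $2p$ times.

\begin{lemma}\label{lem:high}
Suppose that $H(\pi_VA|\Omega)\ge(1-\kappa)\codim V$ for every subspace $V$. Then
\[\Delta(S_{c^*})\le K\big(J(S)+\kappa\Delta(S)\big).\]
\end{lemma}
\begin{IEEEproof}
Let $(A',\Omega')$ be an independent copy of $(A,\Omega)$. Fix $\omega$, and put $V=V_\omega$ and $\rho=\rho(A_\omega,V)$. Splitting $A+A'$ into its image in $G/V$ and the rest, we get
\begin{align*}
H(A+A'|\Omega,\Omega'=\omega)&\ge H(\pi_VA|\Omega)+H(A_\omega|\pi_VA_\omega)\\
&\ge\dim G-\kappa\codim V-\rho.
\end{align*}
Here $\codim V\le\Delta(A_\omega)+\rho$. The source $(A+A'|\Omega,\Omega')$ is $S_{c^*}$ with more side information. Averaging over $\omega$, we obtain $\Delta(S_{c^*})\le\kappa\Delta(S^*)+KJ(S)$.

The coefficient vectors of $\Sigma$, $A+B$ and $A$ are linearly independent. Complete them to a basis and apply the chain rule. This gives $p^2H(S)\le H(S^*)+(p^2-1)\dim G$, that is, $\Delta(S^*)\le p^2\Delta(S)$.
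\end{IEEEproof}

\subsection{Growth and saturation}

Fix an integer $\ell\ge1$. A word $b\in[p]^k$ determines a descendant $S^b$, obtained by passing to children $k$ times. There are fewer than $p^\ell$ words of length $k<\ell$. For each of them,
\[(S^b)^*=(Y^b|M^b,\mathbf Z)\]
is built from $N\le p^{\ell+1}$ copies of $S$. Here $Y^b$ is an $\F_p$-linear combination of $X_1,\dots,X_N$, and $M^b$ is a list of such combinations. By induction on $k$, all their coefficient vectors are linearly independent, and they do not depend on $S$. Sums over $b$ below run over these words unless a length is specified.

For $p=2$, a result of the following type, for some dimension bound depending on $\ell$, is due to Cohen and Zakharov \cite{cz}. We need every $p$, and a dependence on $\ell$ which is only exponential.

\begin{proposition}\label{prop:grow}
For every $G$-valued $X$ there is a subspace $V$ with $\dim V\le p^{5\ell}H(X)$ and
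\[H(X_1+\dots+X_p)\ge(p-K/\ell)\,H(\pi_VX).\]
\end{proposition}
\begin{IEEEproof}
Put $\kappa=\ell^{-2}$. Form $Y^b$ and $M^b$ from copies of $X$, and choose $V$ to minimize
\[\textstyle\sum_bH(\pi_VY^b,\pi_VM^b)+\kappa\dim V.\]
Comparison with the zero subspace gives $\dim V\le\ell^2p^{2\ell+1}H(X)\le p^{5\ell}H(X)$. On replacing $V$ by $V'\supseteq V$, the term indexed by $b$ decreases by at least $H(\pi_VY^b|\pi_{V'}Y^b,\pi_VM^b)$. By minimality this is at most $\kappa\dim(V'/V)$. So, if $S$ is the source $\pi_VX$ in $G/V$ with no side information, Lemma \ref{lem:low} applies to every $S^b$ of depth less than $\ell$.

Let $1/\gamma$ be the constant of that lemma. For any source $S'$, Lemma \ref{lem:fibre} says that $\sum_jg(S'^j)\ge pg(S')+J(S')$. Hence each $S'=S^b$ of depth less than $\ell$ satisfies
\begin{align*}
g(S'^1)+(1-\gamma)\textstyle\sum_{j\ge2}g(S'^j)&\ge pg(S')-\kappa H(S'),\\
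H(S'^1)+(1-\gamma)\textstyle\sum_{j\ge2}H(S'^j)&=pH(S')-\gamma g(S').
\end{align*}
Give a word $b$ of length $k$ the mass $p^{-k}(1-\gamma)^{\nu}$, where $\nu$ counts its letters other than $1$. Let $g_k$ and $h_k$ be the weighted sums of $g(S^b)$ and $H(S^b)$ over the words of length $k$. For $k<\ell$ we get
\[h_{k+1}=h_k-\gamma g_k/p,\qquad g_{k+1}\ge g_k-\kappa h_0.\]
The first relation gives $\sum_{k<\ell}g_k\le ph_0/\gamma$. The second then gives $\ell g_0\le(p/\gamma+\ell^2\kappa)h_0$. Thus $g(S)\le KH(S)/\ell$. Finally, $H(X_1+\dots+X_p)\ge H(S^1)=pH(S)-g(S)$.
\end{IEEEproof}

The next proposition is the counterpart for variables of almost full entropy.

\begin{proposition}\label{prop:sat}
For every $G$-valued $X$ there is a subspace $V$ with $\codim V\le p^{5\ell}\Delta(X)$ and
\[\Delta(X_{c^*})\le\Delta(\pi_VX)+K\Delta(X)/\ell,\]
where $\Delta(\pi_VX)$ is computed in $G/V$.
\end{proposition}
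\begin{IEEEproof}
Put $\kappa=1/\ell$. For each $b$, extend $Y^b$ to a list $\mathbf Y^b$ of $k_b$ combinations whose coefficient vectors, together with those of $M^b$, form a basis of $\F_p^N$. Define
\[D_b(V)=k_b\dim V-H(\mathbf Y^b|M^b,\pi_V\mathbf Y^b)\ge0.\]
Since $H(\mathbf Y^b|M^b)\ge NH(X)-(N-k_b)\dim G$, we have $D_b(G)\le N\Delta(X)$. For $V'\subseteq V$,
\begin{align}
&D_b(V)-D_b(V')\nonumber\\
&\quad=k_b\dim(V/V')-H(\pi_{V'}\mathbf Y^b|M^b,\pi_V\mathbf Y^b)\nonumber\\
&\quad\ge\dim(V/V')-H(\pi_{V'}Y^b|M^b,\pi_V\mathbf Y^b)\ge0.\label{eq:D}
\end{align}
Choose $V$ to minimize $\sum_bD_b(V)+\kappa\codim V$. Comparison with $G$ gives the bound on $\codim V$. Comparison with $V'$ shows that each difference in \eqref{eq:D} is at most $\kappa\dim(V/V')$.

Let $P$ be a linear projection of $G$ onto $V$. Consider the source $S=(PX|\pi_VX)$ in the space $V$; it has $\Delta(S)\le\Delta(X)$. The side information of $(S^b)^*$ is equivalent to $(M^b,\pi_V\mathbf Y^b)$, and it determines $Y^b-PY^b$. By \eqref{eq:D}, Lemma \ref{lem:high} applies to every $S^b$ of depth less than $\ell$.

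Write $\E_k$ for the uniform average over words of length $k$. Then $\E_k\Delta(S^b)=\Delta(S)$. By Lemma \ref{lem:fibre}, $\E_k\Delta((S^b)_{c^*})\ge\Delta(S_{c^*})$, and the numbers $a_k=\E_k\Delta((S^b)^1)$ satisfy
\[a_{k+1}\ge a_k+\E_kJ(S^b)/p.\]
As $0\le a_k\le\Delta(S)$, some $k<\ell$ has $\E_kJ(S^b)\le p\Delta(S)/\ell$. Averaging Lemma \ref{lem:high} at that depth gives $\Delta(S_{c^*})\le K\Delta(X)/\ell$. The claim follows, because $H(X_{c^*})\ge H(\pi_VX)+H(S_{c^*})$.
\end{IEEEproof}

\begin{definition}
A $G$-valued variable $X$ is \emph{$\eta$-spread} if $H(\pi_VX)\ge\eta\codim V$ for every subspace $V$.
\end{definition}

If $H(X)=\eta\dim G$, at least about $1/\eta$ summands are needed to approach full entropy. For a spread variable, not many more are required.

\begin{theorem}\label{thm:mix}
There are $K$ and $\eta_0>0$, depending only on $p$, with the following property. If $0<\eta\le\eta_0$ and $X$ is $\eta$-spread, then $H(X_c)\ge(1-\eta^2)\dim G$ for some tuple $c$ of nonzero coefficients of length at most
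\[t(\eta)=(1/\eta)^{1+K/\log\log(1/\eta)}.\]
\end{theorem}
\begin{IEEEproof}
We repeatedly replace the current variable by a combination of its copies, in three stages. Let $Y$ be the image of the current variable in an arbitrary quotient, of dimension $d$. It inherits the spread property.

\emph{First stage.} Suppose the variable is $\mu$-spread, with $\mu\le\eta_0$. Take $\ell=\lfloor\frac1{10}\log(1/\mu)\rfloor$. Either $H(Y)\ge p\mu d$, or Proposition \ref{prop:grow} gives $V$ with $\dim V\le p\sqrt\mu\,d$, and then
\[H(Y_1+\dots+Y_p)\ge(p-K/\ell)(1-p\sqrt\mu)\mu d.\]
So the sum of $p$ copies is $\mu'$-spread, with $\mu'=p\mu(1-K/\log(1/\mu))$. We iterate from $\mu=\eta$ until $\mu>\eta_0$. If $\eta_0$ is small, $\log(1/\mu)$ falls by at least $1/2$ at each step. The factors $1-K/\log(1/\mu)$ therefore have product at least $(\log\frac1\eta)^{-K}$. This stage uses at most $\eta^{-1}(\log\frac1\eta)^{K}$ summands.

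\emph{Second stage.} Suppose the variable is $\mu$-spread, and put $D=H(Y_1-Y_2)-H(Y)$. By \textbf{E4} there is $V$ with $H(\pi_VY)\le KD$ and $\dim V\le H(Y)+KD$. Hence $\mu(d-H(Y)-KD)\le KD$, so $D\ge\mu(d-H(Y))/(2K)$. The difference of two copies is thus $(\mu+\mu(1-\mu)/(2K))$-spread. A bounded number of steps takes $\mu$ from $\eta_0$ to at least $1-\eta_0$.

\emph{Third stage.} Suppose the variable is $(1-\beta)$-spread, with $\beta\le\eta_0$. Take $\ell=\lfloor\frac1{10}\log(1/\beta)\rfloor$. In Proposition \ref{prop:sat} we have $\Delta(\pi_VY)\le\beta\codim V\le\sqrt\beta\,\Delta(Y)$. For small $\eta_0$ it follows that
\[\Delta(Y_{c^*})\le(\sqrt\beta+K/\ell)\beta d\le\beta d/\sqrt{\log(1/\beta)}.\]
So $u=\log(1/\beta)$ grows by $\frac12\log u$ at each step. It reaches $2\log(1/\eta)$ within $K\log(1/\eta)/\log\log(1/\eta)$ steps, and each step multiplies the number of summands by less than $2p^2$. Multiplying the counts of the three stages gives the result.
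\end{IEEEproof}

\section{Metrics for which linearity is costly}\label{sec:lower}

\subsection{Sums in two characteristics}

Two error patterns with the same syndrome give a word of a linear code. If the support of that word must be dependent, then the syndrome nearly determines a sum in characteristic $p'$. The next lemma shows that this is impossible once the entropy of the syndrome has stopped growing. Let $G'$ be a finite vector space over $\F_{p'}$.

\begin{lemma}\label{lem:two}
Let $y=(y_1,y_2)$ have independent components, and let $\sigma_i\in G$ be a function of $y_i$. Put $\sigma=\sigma_1+\sigma_2$, and suppose that $H(\sigma)\le H(\sigma_i)+\theta$ for $i=1,2$. Let $y'$ be a copy of $y$, conditionally independent given $\sigma$. Let $A$ be any random variable, and let $W_i\in G'$ be a function of $(y_i,A)$. If $W_1+W_2$ is also a function of $(y',A)$, then
\[H(A,W_i)\le K\big(\theta+H(A)\big)\qquad(i=1,2).\]
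\end{lemma}
\begin{IEEEproof}
We first consider any variable $Y=(\xi,\zeta)$ in $G\times G'$, with independent copies $Y_1,Y_2,Y_3$. Put $\delta(Y)=H(Y+Y_1)-H(Y)$. We claim that
\begin{equation}\label{eq:dilate}
I(\xi;\zeta)\le3p\,\delta(Y).
\end{equation}
This follows from a standard estimate for dilates; compare \cite[Lemma A.3]{ggmt2}. Let $T_k=Y+kY_1$. Then $T_{k+1}$ is a function of $(Y,Y_1)$ and also of $(T_k+Y_2,Y_1+Y_3,Y_2+Y_3)$. Together these determine all four copies. By \textbf{E2} and \textbf{E1},
\[H(T_{k+1})\le H(T_k+Y_2)+2\delta(Y)\le H(T_k)+3\delta(Y).\]
Hence $H(T_p)\le H(Y)+3p\delta(Y)$. But $T_p=(\xi,\zeta+p\zeta_1)$, and multiplication by $p$ is invertible on $G'$. So $H(T_p)\ge H(\xi)+H(\zeta)$, which proves \eqref{eq:dilate}.

Now put $h=H(\sigma)$, $\alpha=H(A)$, $U_i=(\sigma_i,W_i)$ and $U=U_1+U_2$. Conditioning on $A$ raises a mutual information by at most $\alpha$. Therefore $I(U_1;U_2|A)\le\alpha$ and
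\[H(W_1+W_2|\sigma,A)\le I(y;y'|\sigma,A)\le\alpha.\]
It follows that $H(U|A)\le h+\alpha$ and
\begin{gather*}
h-\theta-\alpha\le H(\sigma_i|A)\le H(U_i|A)\le h+2\alpha,\\
I(U_1;U|A)=H(U|A)-H(U_2|U_1,A)\le\theta+3\alpha.
\end{gather*}
Let $Y=(\xi,\zeta)$ be $U_1$ conditioned on a value of $(U,A)$, and average over that value. Applying \textbf{E3} to $(U_1,U_2)$, for each value of $A$, gives $\E\,\delta(Y)\le2\theta+7\alpha$. On the other hand,
\begin{align*}
\E\,I(\xi;\zeta)&\ge H(\sigma_1|A)+H(W_1|A)\\
&\qquad-2I(U_1;U|A)-H(U_1|A)\\
&\ge H(W_1|A)-3\theta-9\alpha.
\end{align*}
With \eqref{eq:dilate}, this proves the lemma for $i=1$. The other case is symmetric.
\end{IEEEproof}

We fix a constant $0<\eta_1\le\min\{\eta_0,1/4\}$ such that $K\eta_1\le1/64$ for the constant $K$ of Lemma \ref{lem:two}, and such that $t(\eta)\ge\lceil4/\eta\rceil$ for all $\eta\le\eta_1$.

\subsection{Minimum distance}

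We use the coordinate set $\Gamma=[m]\times[Q]$ and call the sets $\{j\}\times[Q]$ \emph{columns}.

\begin{proposition}\label{prop:main}
Let $m\ge1$, and let $Q$ be large in terms of $q$. Attach to the points of $\Gamma$ vectors over $\F_{p'}$, any $4m$ of which are independent. Let $\varphi:\F_p^\Gamma\to\F_p^s$ be a linear map such that every nonzero vector in its kernel has dependent support. Then
\[s\ge m(\log Q)^{2-K/\log\log\log Q}.\]
\end{proposition}
\begin{IEEEproof}
Clearly $s\ge1$. Put $\lambda=m\log Q$ and $\eta=\min\{\eta_1,\lambda/(4s)\}$. For $x\in[Q]^m$, let $e(x)=\sum_je_{(j,x_j)}$.

\emph{Step 1: a spread family of patterns.} For a nonempty $\mathcal B\subseteq[Q]^m$, let $d(\mathcal B)$ be the dimension of the affine span of $\{\varphi(e(x)):x\in\mathcal B\}$. Let $\mathcal J(\mathcal B)$ be the set of $j$ for which $x_j$ is not constant on $\mathcal B$. Choose $\mathcal B$ to maximize
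\[\log|\mathcal B|-\eta\,d(\mathcal B)-\tfrac12|\mathcal J(\mathcal B)|\log Q.\]
The last term produces the blockwise density of \cite{glmwz}. The set $[Q]^m$ shows that the maximum is at least $\lambda/4$. Writing $\mathcal J=\mathcal J(\mathcal B)$, we have $|\mathcal B|\le Q^{|\mathcal J|}$, and so $|\mathcal J|\ge m/2$.

Let $x$ be uniform on $\mathcal B$. Comparing $\mathcal B$ with the subset on which $u$ entries indexed by $\mathcal J$ are prescribed, we get
\begin{equation}\label{eq:dense}
\Pr(x\text{ has these }u\text{ entries})\le Q^{-u/2}.
\end{equation}
Similarly, $\varphi(e(x))$ falls in an affine subspace of codimension $u$ of its span with probability at most $p^{-\eta u}$. After a translation it is therefore $\eta$-spread in a space of dimension $d(\mathcal B)\le s$.

\emph{Step 2: a random word of the kernel.} Theorem \ref{thm:mix} gives coefficients $c_1,\dots,c_t$ with $t\le t(\eta)$. Further summands do not lower entropy, so we may assume that $t\ge4/\eta$. We shall prove that
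\begin{equation}\label{eq:t}
t\ge(\log Q)/K.
\end{equation}
For this purpose we may suppose that $t\le\log Q$, and hence that $16t\le Q^{1/4}$.

Take independent copies $x^1,\dots,x^{2t}$ of $x$, and put $c_{t+i}=c_i$. Let $y_1$ and $y_2$ consist of the first and the last $t$ copies. Let $\sigma_1$ and $\sigma_2$ be the corresponding sums of the $c_i\varphi(e(x^i))$. Since $H(\sigma_1+\sigma_2)\le d(\mathcal B)$, the entropy hypothesis of Lemma \ref{lem:two} holds with $\theta=\eta^2s\le\eta_1\lambda$. Let $y'$ be as in that lemma. Put $E=\sum_{i\le2t}c_ie(x^i)$, and define $E'$ from $y'$ in the same way. Then $z=E-E'$ lies in the kernel of $\varphi$ and is supported in the columns indexed by $\mathcal J$. For $j\in\mathcal J$, we say that the \emph{slot} $(i,j)$ carries the point $(j,x^i_j)$.

\emph{Step 3: the word is often nonzero.} Fix a possible value $E_0$ of $E$. Call a slot \emph{predictable} if its point lies in $\supp(E_0)$ or is carried by a slot with smaller $i$. Given the earlier copies, this leaves at most $4t$ choices for the point.

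If $E=E_0$, every point carried exactly once lies in $\supp(E_0)$. So at least $t$ of the $2t$ slots in each column of $\mathcal J$ are predictable. There are at most $4^{t|\mathcal J|}$ ways to select $t$ slots in each of these columns. Exposing the copies in order and using \eqref{eq:dense}, we find
\[\Pr(E=E_0)\le(16tQ^{-1/2})^{t|\mathcal J|}\le p^{-t\lambda/8}\le p^{-s-1},\]
because $t\lambda/8\ge\lambda/(2\eta)\ge2s$. The variable $\sigma$ has at most $p^s$ values. Hence
\[\Pr(z=0)\le p^s\max_{E_0}\Pr(E=E_0)\le1/2.\]

\emph{Step 4: the forced relation.} When $z\ne0$, choose a nontrivial $\F_{p'}$-linear relation on $\supp(z)$. It has more than $4m$ terms. Place the coefficient of each term in one slot, of $y$ or of $y'$, that carries its point, and place $0$ in all other slots. This defines an array $A\in\F_{p'}^{4t\times\mathcal J}$. When $z=0$, let $A=0$. Thus $H(A)\le Ktm$. Writing $v$ for the attached vectors, put
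\[W_1=\textstyle\sum_{i\le t,\,j\in\mathcal J}A_{ij}\,v_{(j,x^i_j)},\]
and define $W_2$ likewise with $t<i\le2t$. The relation expresses $W_1+W_2$ as a function of $(y',A)$.

When $z\ne0$, one of the four groups $y_1,y_2,y_1',y_2'$ receives at least $m$ nonzero coefficients. So some fixed group does with probability at least $1/8$. The four groups play symmetric roles in Lemma \ref{lem:two}, and we may assume that it is $y_1$.

Fix an array $a$ with at least $m$ nonzero entries in its first $t$ rows, and fix a vector $w$. Each row has at most $m$ entries. We can thus select some of these $t$ rows that have, in all, $u$ nonzero entries with $m\le u<2m$. Condition on the copies $x^i$, $i\le t$, in the other rows. If $A=a$ and $W_1=w$, the $u$ selected slots carry distinct points, and the combination of their vectors given by $a$ has a known value. As any $4m$ vectors are independent, that value determines the set of these points. The set has at most $t$ points in each column, so each of the $u$ slots has at most $t$ possible points. By \eqref{eq:dense},
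\[\Pr(A=a,W_1=w)\le(tQ^{-1/2})^u\le p^{-\lambda/4}.\]
Consequently $H(A,W_1)\ge\lambda/32$.

\emph{Step 5: conclusion.} Lemma \ref{lem:two} now gives $\lambda/32\le\lambda/64+Ktm$, which is \eqref{eq:t}. So $t(\eta)\ge(\log Q)/K$. For large $Q$ this excludes $\eta=\eta_1$, and it yields $1/\eta\ge(\log Q)^{1-K/\log\log\log Q}$. Since $s=\lambda/(4\eta)$, the proposition follows after enlarging $K$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every prime power $q$ there are constants $K$ and $L_0$ with the following property. If $\log\log n\le r\le n$ and $L=\min\{r,\log(n/r)\}\ge L_0$, then
\[rL^{1-K/\log\log L}\le\Lambda_q(n,r)\le KrL.\]
The lower bound is given by a combinatorial metric with distance $\delta=2$, and it holds for all additive codes.
\end{theorem}
\begin{IEEEproof}
The upper bound is Proposition \ref{prop:upper}. For $Q\ge4$, a greedy choice gives $mQ$ vectors in $\F_{p'}^k$, any $4m$ of them independent, as soon as $p'^{\,k}>(p'Q)^{4m}$. So we can arrange that $k\log_qp'\le K_0m\log Q$, for a constant $K_0\ge1$. Put
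\[m=\lfloor r/L\rfloor,\qquad Q=\lfloor p^{L/K_0}\rfloor.\]
Then $k\log_qp'\le r$ and $mQ\le rp^L\le n$. Regard $\Gamma$ as a subset of $[n]$, and attach arbitrary nonzero vectors to the other coordinates.

Let $\mathcal F$ be the covering of $[n]$ by all independent sets. A vector has combinatorial weight at least $2$ exactly when its support is dependent. By Lemma \ref{lem:code}, some code of redundancy at most $r$ has distance $2$.

Let $\C$ be an additive code with distance $2$ and redundancy $r'$. Then $\C\cap\F_p^\Gamma$ has codimension at most $r'\log q$ in $\F_p^\Gamma$. Proposition \ref{prop:main} applies to a map with this kernel. Since $m\ge r/(2L)$ and $\log Q\ge L/(2K_0)$, it gives $r'\ge rL^{1-K/\log\log L}$.
\end{IEEEproof}

Taking $r=\varepsilon n$, with $\varepsilon$ small and $n$ large, gives the statement on rates in Section \ref{sec:intro}.

\subsection{NN-decoding}

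For the decoding radius, Proposition \ref{prop:upper} passes from the sphere-packing bound to Varshamov's bound and loses a factor of $2$. We show that both bounds can be almost tight for the same metric, the first for arbitrary codes and the second for linear ones.

\begin{theorem}\label{thm:nn}
Let $q$ be a prime power. For every $S$-weight, a radius corrected with redundancy at most $r$, where $r\geq 1$, is corrected by a linear code with redundancy at most $2r+1$. Conversely, for every $\varepsilon>0$ there are combinatorial metrics on $\F_q^n$, with $n$ arbitrarily large, and numbers $r=\Theta_{q,\varepsilon}(\log n)$, such that:
\begin{enumerate}
\item some code of redundancy at most $r$ corrects radius $1$;
\item every additive code correcting radius $1$ has redundancy at least $(2-\varepsilon)r$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Only the converse remains. Fix an integer $t\ge4$ with $7/t<\varepsilon$, and then an integer $T$ large in terms of $t$ and $q$. Let $Q$ be a large power of $p'$. Implied constants may depend on $q$, $t$ and $T$.

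\emph{Step 1: the metric.} Choose Vandermonde vectors $g_1,\dots,g_T\in\F_Q^t$, any $t$ of them independent over $\F_Q$. Take $\Gamma=[T]\times\F_Q$ as the coordinate set, and attach to $(j,u)$ the vector $(e_j,ug_j)\in\F_{p'}^T\times\F_Q^t$. Lemma \ref{lem:code} gives a code of redundancy at most
\[r=t\log_qQ+T\log_qp'.\]

For $x\in\F_Q^T$, let $\hat x=\{(j,x_j):j\in[T]\}$. Say that $x$ and $x'$ \emph{clash} if $\hat x\cup\hat x'$ is dependent. This means that
\begin{equation}\label{eq:clash}
\textstyle\sum_ja_j(x_j-x'_j)g_j=0
\end{equation}
for a nonzero $a\in\F_{p'}^T$ supported where $x$ and $x'$ differ. Such an $a$ has more than $t$ nonzero entries. Hence a uniform tuple clashes with a given one with probability $O(Q^{-t})$.

Let $F\subseteq\F_Q^T$ have no clashes. Cover $\Gamma$ by the singletons and the sets $\hat x$ with $x\in F$. The union of any two members is independent: if one of them is a singleton, at most one column contains two points. So the code above corrects radius $1$ for this covering.

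Put $s=\lfloor(2t-7)\log Q\rfloor$. Say that $F$ \emph{defeats} a linear map $\varphi:\F_p^\Gamma\to\F_p^s$ if its kernel has a nonzero vector supported in $\hat x\cup\hat x'$, for some $x,x'\in F$. Such a vector is a difference of two vectors of weight at most $1$. If $F$ defeats every $\varphi$, each additive code correcting radius $1$ has redundancy at least $(2t-7)\log_qQ$. For large $Q$ this exceeds $(2-\varepsilon)r$.

\emph{Step 2: reduction to one map.} Let $F$ have no clashes, with $|F|\le Q^{t-1}$, and fix $\varphi$. Draw $N=Q^{t-3}$ independent uniform tuples. Discard those which clash with a member of $F$ or with another drawn tuple. We claim that the survivors defeat $\varphi$ with probability at least $1/2$.

Granting this, some batch of survivors defeats half of the maps not yet defeated, and we add it to $F$. There are $p^{sTQ}$ maps. So, starting from the empty set, $O(Q\log Q)\le Q^2$ rounds suffice, and $|F|$ never exceeds $Q^{t-1}$.

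\emph{Step 3: collisions without clashes.} For an interval $I\subseteq[T]$ and a uniform $x$, let $\sigma_I=\varphi(\sum_{j\in I}e_{(j,x_j)})$. Color each pair $i<i'$ of multiples of $t$ in $[0,T]$ by $\lfloor H(\sigma_{(i,i']})/(\eta_1\log Q)\rfloor$. There are at most $2t/\eta_1+1$ colors. For large $T$, Ramsey's theorem gives a monochromatic triangle. It yields adjacent intervals $I_1,I_2$, with union $I$ of size at least $2t$, such that
\[H(\sigma_I)\le H(\sigma_{I_i})+\eta_1\log Q\qquad(i=1,2).\]

Let $x,x'$ be uniform tuples with the same value of $\sigma_I$, independent given that value. They agree on $I$ with probability at most $p^sQ^{-|I|}\le1/Q$. Their entries outside $I$ are independent and uniform. So a clash \eqref{eq:clash} with $a$ not supported in $I$ has probability $O(1/Q)$.

Let $A$ be a vector $a$ supported in $I$ that witnesses a clash, or $0$ if there is none. Put $W_i=\sum_{j\in I_i}A_jx_jg_j$. By \eqref{eq:clash}, Lemma \ref{lem:two} applies, with $y_i$ the restriction of $x$ to $I_i$. If $a$ is nonzero on $I_i$, then $\Pr(A=a,W_i=w)\le1/Q$ for every $w$. Hence
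\[\Pr(A\ne0)\log Q\le\textstyle\sum_iH(A,W_i)\le\frac1{32}\log Q+O(1).\]
Call a pair of tuples \emph{good} if they have the same $\sigma_I$, differ on $I$, and clash neither with each other nor with $F$. A clash with $F$ has probability $O(1/Q)$. So $(x,x')$ is good with probability at least $1/2$.

\emph{Step 4: a second moment.} For tuples $u,u'$, let $f(u,u')=1/\Pr(\sigma_I=\sigma_I(u))$ if the pair is good, and $f(u,u')=0$ otherwise. For independent uniform $u,u'$, Step 3 says that $\E f\ge1/2$. Also $\E f^2\le p^s\le N^2/Q$, and the mean of $f$ is at most $1$ when either argument is fixed.

The sum of $f$ over the pairs of drawn tuples therefore has mean at least $\frac12\binom N2$, and variance $O(N^2p^s+N^3)=O(N^4/Q)$. The pairs with a member that clashes with a third drawn tuple contribute $O(N^3Q^{-t})=o(N^2)$ in expectation. By the inequalities of Chebyshev and Markov, some good pair survives with probability $1-o(1)$. For such a pair, $\sum_{j\in I}(e_{(j,u_j)}-e_{(j,u'_j)})$ is a nonzero vector in the kernel of $\varphi$. This proves the claim of Step 2.
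\end{IEEEproof}

\begin{remark}
We do not know whether the factor $L^{o(1)}$ between the bounds of Theorem \ref{thm:main} can be removed throughout its range, or whether the factor $2$ of Theorem \ref{thm:nn} can be approached with redundancy proportional to the length. Both theorems concern the worst metric satisfying \textbf{P1} and \textbf{P2}; they give no separation for the Hamming metric itself.
\end{remark}

\end{document}
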